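# Reactive Navigation Among Arbitrarily Placed Familiar Obstacles Using Few Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of vector fields that a reactive planner needs by the number of continuous rules that an arbitrary path planner needs. We consider a fully actuated robot with $n$ degrees of freedom, a compact set of queries, and a goal and obstacle placement described by $b$ known parameters. For $n\ge3$, any planner with $k$ rules can be followed to any accuracy, from all starts not already near the goal, by at most $k+3+\lfloor (b+5-k)/(n-2)\rfloor$ smooth, safe, autonomous vector fields. In the worst case this count is within three of optimal for $k\le n+b+1$. When only the goal varies, reactive planners therefore attain Farber's topological complexity up to an additive constant of seven in every dimension $n\ge3$. If only convergence is required, and the planned paths meet the goal only at their ends, then $k+2n+1$ fields suffice, in the plane too, however many obstacles there are and however they overlap. On its basin, each field is the pullback of the straight-line controller through a diffeomorphism.

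## 1 Introduction

A path planner may send two robots through the same configuration in different directions. A vector field may not, since it must prescribe one velocity there. This paper shows that a few additional modes make up for this restriction, whatever the topology of the freespace.

### 1.1 Motivation and Prior Work

**Reactive Navigation.** Rimon and Koditschek [2] navigate among complicated obstacles by changing coordinates to a simple model. Vasilopoulos, Pavlakos, Schmeckpeper, Daniilidis and Koditschek [1] compute such a change of coordinates online, from the recognized poses of arbitrarily placed, possibly overlapping planar obstacles. They attribute their guarantees to the simple topology of planar domains and leave open what survives in higher dimension. They also observe that, despite work such as [3], the intrinsic limits of vector field planners are much less understood than those of path planners.

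Some limits of a single field are familiar. Its trajectories cannot cross themselves, which leads Yao et al. [4] to add a state variable. Liu, Lü and Zuazua [5] study obstructions to uniform approximation by autonomous flows. We keep the state space and count the fields.

**Topologically Informed Navigation.** Farber's topological complexity [6] is the least number of continuous path-planning rules that serve all start–goal pairs. Cohen, Farber and Weinberger [7] let the obstacle positions vary as well. Flows yield rules, so these invariants bound the number of fields from below. To our knowledge, no converse with an additive loss was known.

The closest earlier result is Singhof's [8]: a closed manifold whose Lusternik–Schnirelmann category exceeds roughly half its dimension is covered by that many balls. In our terms this concerns one goal in one environment, with no control over the paths.

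We borrow several ideas. Adding a few sets to a cover so that every point is covered many times goes back to Kolmogorov and Ostrand [9], and was applied to topological complexity by Dranishnikov [10]. Separating the tracks of a low-dimensional complex by general position comes from engulfing theory [11]. The conjugation of a model controller follows [1, 2].

### 1.2 Summary of Contributions

All results concern a fully actuated robot, known obstacle placements and a compact set of queries.

1. For $n\ge3$, a planner with $k$ rules can be followed arbitrarily closely, from starts away from the goal, by $k+3+\lfloor (b+5-k)/(n-2)\rfloor$ fields (Theorem 1). For each $k\le n+b+1$, some planner needs $k+1+\lfloor (b+3-k)/(n-2)\rfloor$ (Theorem 2).
2. When $n\ge3$ and only the goal varies, the least number of fields exceeds the topological complexity by at most seven, and by at most three once that complexity is at least eight (Corollary 1).
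3. For convergence alone, $k+2n+1$ fields suffice if the planned paths meet the goal only at their ends (Theorem 3). This bound does not involve the number of obstacles. In the plane it is $k+5$.

These are existence results. They give no bound on the derivatives of the fields or the lengths of their trajectories.

### 1.3 Organization of the Paper

Section 2 states the problem. Section 3 distributes the queries among modes, and Section 4 constructs the fields and changes of coordinates. Section 5 gives the main theorems and Section 6 concludes. The proofs are in the Appendix.

## 2 Problem Formulation

| Symbol | Meaning |
|---|---|
| $Q$, $B$ | Configuration and task manifolds, of dimensions $n$ and $b$ |
| $\mathcal F\subset B\times Q$ | Freespace, with slices $\mathcal F_\beta\subset Q$ |
| $g$, $G$ | Goal map and its graph |
| $C$, $B_C$ | Query set and its projection to $B$ |
| $\varrho(\beta,x)=d(x,g(\beta))$ | Distance to the goal |

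*Table 1. Key symbols.*

Let $Q$ and $B$ be smooth manifolds without boundary, with complete Riemannian metrics. Give $B\times Q$ the maximum of the two distances. The robot obeys $\dot x=u$ on $Q$.

A *task* $\beta\in B$ records the goal and the poses of the familiar obstacles. The freespace $\mathcal F$ is any open subset of $B\times Q$, so its slices may change topology as obstacles merge. The goal map $g:B\to Q$ is smooth, with $G\subset\mathcal F$. A *query* is a point $z=(\beta,x)\in\mathcal F$.

**Assumption 1.** The controller knows $\beta$. The queries to be served form a nonempty compact set $C\subset\mathcal F$.

A typical $C$ consists of all queries in a bounded workspace whose start and goal have a prescribed clearance.

**Definition 1.** A *rule* is an open set $U\subset\mathcal F$ with a continuous map $\gamma:U\times[0,1]\to Q$ such that $\gamma(z,\cdot)$ is a path in $\mathcal F_\beta$ from $x$ to $g(\beta)$. We put $\gamma(z,t)=g(\beta)$ for $t>1$. The rule is *first-arrival* if $\gamma(z,t)\ne g(\beta)$ whenever $z\notin G$ and $t<1$. A *planner* is a finite list of rules whose domains cover $C$.

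Let $\mathrm{TC}(C)$ be the least number of rules in a planner. Let $\mathrm{TC}^\circ(C)$ be the least number when all rules must be first-arrival. If $Q$ is closed and connected, $B=Q$, $g=\mathrm{id}$ and $C=\mathcal F=Q\times Q$, then $\mathrm{TC}(C)$ is Farber's unreduced topological complexity of $Q$.

A vector field on $B\times Q$ is *vertical* if its $B$-component vanishes. We write $\phi_t(z)\in Q$ for its trajectory from $z$.

**Definition 2.** A *law* is a smooth vertical field $X$, compactly supported in $\mathcal F$, for which $g(\beta)$ is a hyperbolic sink for all $\beta$ near $B_C$. It *solves* $z$ if $\phi_t(z)\to g(\beta)$. It is in *model form* if, for $\beta$ near $B_C$, there are diffeomorphisms $h_\beta$ from the basin of $g(\beta)$ onto $T_{g(\beta)}Q$, smooth in $\beta$, such that on the basin
$$X(\beta,x)=-[D_xh_\beta]^{-1}h_\beta(x).$$

Laws are safe, because they leave every $\mathcal F_\beta$ invariant. The *reactive complexity* $\mathrm{RC}(C)$ is the least number of laws such that each query in $C$ is solved by one of them. The robot chooses its mode once, and no set of measure zero is excepted.

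**Definition 3.** A list of laws *$\varepsilon$-shadows* a planner $(U_i,\gamma_i)_{i\le k}$ if each $z\in C$ is solved by one of the laws in such a way that either

- for some $i$ with $z\in U_i$, we have $d(\phi_t(z),\gamma_i(z,t))<\varepsilon$ for all $t\ge0$; or
- the entire trajectory lies within $\varepsilon$ of $g(\beta)$.

The second alternative concerns only starts near the goal. It is needed because a rule may send a robot that is already at the goal around a loop.

**Lemma 1.** *Let $X$ be a smooth, compactly supported vertical field for which $g(\beta)$ is a hyperbolic sink over an open set $B'\subset B$.*

*(a) The queries over $B'$ that $X$ solves form an open set. On this set the trajectory depends continuously on the query, uniformly in $t\ge0$.*

*(b) If $X$ equals $-y$ in a smooth family of local charts $y$ centered at the goals, then it has model form over $B'$.*

*Consequently $\mathrm{TC}(C)\le\mathrm{TC}^\circ(C)\le\mathrm{RC}(C)$.*

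*Proof.* See Appendix A.

## 3 Navigational Representation of the Environment

Each mode $j=1,2,\dots$ will round a query to a nearby cell and select a rule for it. Both choices use the same weighted maximum.

### 3.1 Dominant Cells

Let $a=(a_1,a_2,\dots)$ be nonnegative numbers, at least one and at most $p$ of which are positive. Let $S_j(a)$ be the set of indices $i$ that maximize $j^ia_i$.

**Lemma 2.** $\sum_j(|S_j(a)|-1)\le p-1$.

*Proof.* See Appendix A.

Smooth manifolds have arbitrarily fine locally finite triangulations whose closed simplices are smoothly embedded [12]. Take such a triangulation of $Q$ and number its vertices. Let $t(x)$ be the vector of barycentric coordinates of $x$, and let $\sigma_j(x)$ be the closed simplex spanned by $S_j(t(x))$. Define $\tau_j(\beta)$ in the same way from a triangulation of $B$. By Lemma 2,
$$\sum_j\dim\sigma_j(x)\le n,\qquad \sum_j\dim\tau_j(\beta)\le b.\tag{1}$$
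The *dominant cell* of $z$ in mode $j$ is $c_j(z)=\tau_j(\beta)\times\sigma_j(x)$.

**Lemma 3.** *For $x'$ near $x$, the simplex $\sigma_j(x')$ is a face of $\sigma_j(x)$. There is a locally Lipschitz field $\xi_j$ on $Q$ whose flow preserves every simplex, and such that each $x$ has a neighborhood that the flow carries uniformly toward $\sigma_j(x)$ as time tends to infinity. The same holds on $B$.*

*Proof.* See Appendix A.

### 3.2 Assigning Rules to Modes

Fix a planner with $k$ rules and a number $r$ of modes. Choose continuous functions $a_i\ge0$ with compact supports $L_i\subset U_i$ and positive sum on $C$. Set
$$V_{ji}=\{z:a_i(z)>0,\ S_j(a(z))=\{i\}\},\qquad V_j=\bigcup_iV_{ji}.$$
For fixed $j$, the sets $V_{ji}\subset L_i$ are open and disjoint. Lemma 2 and compactness give $\delta_0>0$ with the following property.

> **(L)** The closed $\delta_0$-ball about any point of $C$ lies in $\bigcup_iL_i$, and in all but at most $k-1$ of $V_1,\dots,V_r$.

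From now on, all simplices have diameter less than some $\delta\le\delta_0$. Thus $c_j(z)$ lies in the $\delta$-ball about $z$.

The *load* of a cell $\tau\times\sigma$ is $\dim\tau+2\dim\sigma$. The factor two appears because two trajectories that meet share a task but may have different starts. A *light complex* is a finite union of cells of load at most $n-3$. For $n\ge3$, put
$$m(n,b,k)=\min\Big\{\,n+b+2,\ \ k+3+\Big\lfloor\frac{b+5-k}{n-2}\Big\rfloor\Big\}.$$

**Proposition 1.** *Let $n\ge3$ and $r=m(n,b,k)-1$. Every compact $C'\subset C$ is a union of compact sets $C_1,\dots,C_r$ such that each $K_j=\bigcup_{z\in C_j}c_j(z)$ is a light complex, and each component of $K_j$ lies in some $L_i$.*

*Proof.* See Appendix A.

## 4 The Diffeomorphisms Between the Freespace and the Model Space

### 4.1 Fields Along Light Complexes

The paths that start on a light complex can be separated from one another and then realized by a single field. Write $y=\exp_{g(\beta)}^{-1}x$ for normal coordinates at the goal.

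**Proposition 2.** *Let $K$ be a light complex disjoint from $G$, lying over the interior of a compact set $B_1\subset B$. Let $\gamma:K\times[0,\infty)\to Q$ be continuous, with $\gamma(z,0)=x$ and $\gamma(z,t)=g(\beta)$ for $t\ge1$. For every $\eta>0$ there is a smooth, compactly supported vertical field $Y$ on $B\times Q$ that equals $-y$ near $G$ over $B_1$, solves every $z\in K$, and satisfies*
$$\sup_{t\ge0}d(\phi_t(z),\gamma(z,t))<\eta\qquad(z\in K).$$

*Proof.* See Appendix B.

### 4.2 Growing the Model Ball

The next construction works in every dimension and does not subdivide $B$. Fix a relatively compact open neighborhood $B_0$ of $B_C$, and work over $B_0$. Choose $\rho_0>0$ so that normal coordinates are valid on $\{\varrho\le5\rho_0\}$ and this set lies in $\mathcal F$. Write $|x|=\varrho(\beta,x)/\rho_0$.

A *change of coordinates* is a diffeomorphism of $\mathcal F$ over $B_0$ that preserves $\beta$ and fixes $G$ pointwise. A *ball* is the image of $\{|x|\le1\}$ under a change of coordinates. By radial rescaling, $\{|x|\le R(\beta)\}$ is a ball for every smooth $R:B_0\to[1,4)$.

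We do not try to make a ball contain a given start for all tasks. It will be enough that the ball contain nearby points.

**Proposition 3.** *Suppose the rules are first-arrival. Let $W$ be a ball and $N$ an open neighborhood of a point $v\in Q$. Let $A_1,\dots,A_k\subset B_0$ be compact, with $A_i\times\{v\}\subset U_i\setminus G$, and put $A=\bigcup_iA_i$. There are a ball $W'\supset W$, a continuous function $\nu:A\to\mathbb R$, and maps*
$$s_0:A\cap\{\nu\le3\}\to N,\qquad s_i:A_i\cap\{\nu\ge2\}\to N\quad(1\le i\le k),$$
*which extend smoothly to neighborhoods of their domains and whose graphs lie in the interior of $W'$.*

*Proof.* See Appendix B.

## 5 Reactive Controller

### 5.1 Following a Planner

**Theorem 1.** *Let $n\ge3$ and let Assumption 1 hold. For every $\varepsilon>0$, every planner with $k$ rules is $\varepsilon$-shadowed by $m(n,b,k)$ laws in model form.*

*Proof.* See Appendix C.

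**Theorem 2.** *Let $n\ge3$, $b\ge0$ and $1\le k\le n+b+1$. There is a planner with $k$ first-arrival rules, for $\mathcal F=\mathbb R^b\times\mathbb R^n$ and $C=[-1,1]^{b+n}$, that cannot be $\frac14$-shadowed by fewer than*
$$k+1+\Big\lfloor\frac{b+3-k}{n-2}\Big\rfloor$$
*laws.*

*Proof.* See Appendix C.

The two bounds differ by one when $n=3$ and by at most three when $n\ge4$. Theorem 1 has no planar version, because a planar path that crosses itself transversally cannot be followed closely by any convergent trajectory.

### 5.2 Comparison with Topological Complexity

**Corollary 1.** *Let $n\ge3$ and $b\le n$, as when the environment is fixed and only the goal varies. Under Assumption 1,*
$$\mathrm{TC}(C)\le\mathrm{RC}(C)\le\mathrm{TC}(C)+7.$$
*The constant can be taken to be $4$ if $n\ge9$, and $3$ if $\mathrm{TC}(C)\ge8$. In particular, these bounds hold for Farber's invariant of every closed connected smooth manifold of dimension at least three.*

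*Proof.* For $b\le n$ we have $m(n,b,k)\le k+4+\lfloor(7-k)/(n-2)\rfloor$. For $n=3$ we also have $m\le8$. Apply Lemma 1 and Theorem 1. ∎

As an example with variable placements, consider $p$ point robots among $N\ge2$ point obstacles in $\mathbb R^3$. Here $n=3p$ and $b=3p+3N$. By [7, Theorem 1.1], exactly $2p+N$ rules are needed to serve all queries. If $p\ge N+4$, Theorem 1 shadows any such planner, on any compact query set, with $2p+N+3$ laws.

Some loss is unavoidable even without shadowing. The Whitehead curve is null-homotopic in an open solid torus but lies in no ball there [11]. Since a basin is diffeomorphic to $\mathbb R^3$, this set of starts has $\mathrm{TC}=1$ and $\mathrm{RC}\ge2$.

### 5.3 Arbitrarily Many Obstacles

By Theorem 2, following a planner becomes more expensive as the number of parameters grows. For first-arrival planners, the extra cost of reaching the goal stays bounded.

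**Theorem 3.** *Under Assumption 1, for all $n\ge1$ and $b\ge0$,*
$$\mathrm{TC}^\circ(C)\le\mathrm{RC}(C)\le\mathrm{TC}^\circ(C)+2n+1,$$
*and the upper bound is achieved by laws in model form.*

*Proof.* See Appendix C.

## 6 Conclusion and Future Work

### 6.1 Conclusion

Pulling back a simple controller through a diffeomorphism, as in [1], works on freespaces of any dimension and topology once several modes are allowed. On compact query sets with $n\ge3$, the modes needed beyond a path planner's are bounded independently of the dimension when only the goal varies. For first-arrival planners they are bounded independently of the number of obstacles.

### 6.2 Future Work

We do not know whether $\mathrm{RC}-\mathrm{TC}$ is bounded by one constant for all $n$ and $b$, or whether Theorem 3 holds without the first-arrival hypothesis. Control of path length, nonholonomic constraints and incremental discovery of obstacles are not treated here.

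## Appendix

We use three standard facts.

**(F1)** A continuous map on a manifold that is Lipschitz on each member of a locally finite closed cover is locally Lipschitz. To see this, restrict it to segments in a chart. In particular, barycentric coordinates are locally Lipschitz.

**(F2)** A compactly supported Lipschitz field is a uniform limit of smooth fields supported in any prescribed neighborhood of its support. These can be taken vertical if the field is. By Gronwall's inequality, the flows converge uniformly on bounded time intervals.

**(F3)** If a smooth family of maps is, as a family, transverse to a submanifold of codimension $n$, and their domain has dimension less than $n$, then almost every member misses the submanifold [13, Chapter 3].

### A Proofs of Results in Sections 2 and 3

**Proof of Lemma 1.** A quadratic Lyapunov function for the linearization at $g(\beta)$, recentered at nearby goals, works for all nearby tasks. Convergence is therefore uniformly exponential on a neighborhood of $(\beta,g(\beta))$. Together with continuity of the flow over finite times, this gives (a).

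It follows that $\gamma(z,t)=\phi_{t/(1-t)}(z)$, with $\gamma(z,1)=g(\beta)$, is a rule on the set solved by a law. It is first-arrival by uniqueness of solutions. This proves the inequalities.

For (b), compose each chart with the inverse of its derivative at the goal. This gives charts $\ell_\beta$ with values in $T_{g(\beta)}Q$ in which $X$ is still $-y$. On the basin, $h_\beta(x)=e^t\ell_\beta(\phi_t(\beta,x))$ is independent of $t$ for large $t$. It is an injective local diffeomorphism and is smooth in $\beta$. It is onto because the flow is complete. Differentiating $h_\beta\circ\phi_t=e^{-t}h_\beta$ gives the model form. ∎

**Proof of Lemma 2.** If $i\in S_j$, $l<i$ and $j'>j$, then
$$j'^{\,l}a_l\le(j'/j)^l\,j^ia_i<j'^{\,i}a_i.$$
Thus $\max S_j\le\min S_{j'}$. The sets $S_j\setminus\{\min S_j\}$ are therefore pairwise disjoint. They consist of indices with $a_i>0$ and omit the least such index. ∎

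**Proof of Lemma 3.** The first assertion follows from continuity of the barycentric coordinates. Put $u_i=j^it_i$, and define $\xi_j$ on each simplex by the replicator equation
$$\dot t_i=t_i\Big(u_i-\sum_lt_lu_l\Big).$$
These fields are tangent to all faces and agree on common faces. So $\xi_j$ is locally Lipschitz by (F1).

Along a trajectory, all the $u_i$ solve the same scalar equation, so their order is preserved. Since $u_{\max}\ge1/(n+1)$, the ratio $q_i=u_i/u_{\max}$ satisfies
$$\dot q_i=-q_i(1-q_i)u_{\max}\le-q_i(1-q_i)/(n+1).$$
Take a neighborhood of $x$ that meets only simplices containing $x$, and on which the $q_i$ with $i\notin S_j(t(x))$ are bounded away from $1$. These $q_i$, and hence these $t_i$, tend to zero uniformly. ∎

**Proof of Proposition 1.** Say that mode $j$ *accepts* $z\in C'$ if $c_j(z)$ has load at most $n-3$ and is either a point or a subset of $V_j$.

Fix $z$. Suppose that $u$ modes reject it because the load is at least $n-2$, and that $v$ other modes reject it. By (L), $v\le k-1$, and each of those $v$ cells has positive load. By (1) the loads sum to at most $b+2n$, so $v+(n-2)u\le b+2n$. The expression $v+\lfloor(b+2n-v)/(n-2)\rfloor$ is nondecreasing in the integer $v$. Hence
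$$u+v\le k-1+\Big\lfloor\frac{b+2n-k+1}{n-2}\Big\rfloor=k+1+\Big\lfloor\frac{b+5-k}{n-2}\Big\rfloor.$$
Every rejected cell has positive dimension, so (1) also gives $u+v\le n+b$. Thus $u+v\le r-1$, and some mode accepts $z$.

By Lemma 3, acceptance is an open condition in $C'$. Shrink the resulting open cover to a compact cover $C_1,\dots,C_r$. Local finiteness makes each $K_j$ a light complex. A component of $K_j$ either lies in $V_j$, and hence in one $V_{ji}\subset L_i$, or is a single point. Such a point lies in some $L_i$ by (L). ∎

### B Proofs of Results in Section 4

**Proof of Proposition 2.**

*Step 1: Separating the paths.* Embed $Q$ as a closed submanifold of some $\mathbb R^D$, with tubular retraction $\pi$. Let $P:B\times Q\times\mathbb R\to\mathbb R^D$ be smooth and uniformly close to $\gamma$ on $K\times[0,1]$. Put
$$P_0(z,t)=P(z,t)+(1-t)\big(x-P(z,0)\big)+t\big(g(\beta)-P(z,1)\big).$$
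For a small $D\times(D+2)$ matrix $M$, define
$$\Gamma(z,t)=\pi\big(P_0(z,t)+Mp(x,t)\big),\qquad p(x,t)=t(1-t)\,(1,t,x).$$
This map is smooth near $K\times[0,1]$, with $\Gamma(z,0)=x$ and $\Gamma(z,1)=g(\beta)$. We may assume it is within $\eta/2$ of $\gamma$. We claim that for almost every $M$:

1. $\Gamma(z,t)\ne g(\beta)$ for $z\in K$ and $0\le t<1$.
2. $\partial_t\Gamma(z,1)\ne0$ for $z\in K$.
3. The map $\Psi(z,t)=(\beta,\Gamma(z,t))$ is injective on $K\times[0,1)$.
4. If $\tau\times\sigma_1$ and $\tau\times\sigma_2$ are cells of $K$ containing $z$, and $0\le t<1$, then $D_{(x,t)}\Gamma$ is injective on $(T_x\sigma_1+T_x\sigma_2)\oplus\mathbb R$.

We apply (F3) on finitely many strata formed from open simplices, treating time zero as a separate stratum. Write $f=\dim\tau$ and $e_i=\dim\sigma_i$. Averaging the loads of two cells over $\tau$ gives
$$f+e_1+e_2\le n-3.\tag{2}$$

For claim 1, time zero is covered by $K\cap G=\varnothing$. At other times $p\ne0$, so $\Gamma$ depends submersively on $M$. The strata have dimension at most $n-2$.

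For claim 2, we have $p=0$ and $\partial_tp\ne0$ at $t=1$. So $\partial_t\Gamma$ depends submersively on $M$, and the strata have dimension at most $n-3$.

For claim 3, consider $(x,s)\ne(x',t)$ over a common $\beta$. If $s=t=0$, the images differ. Otherwise either exactly one of $p(x,s)$ and $p(x',t)$ is zero, or the two are linearly independent. In both cases, varying $M$ makes the pair of images transverse to the diagonal of $Q\times Q$. By (2), the strata have dimension at most $f+e_1+e_2+2\le n-1$.

For claim 4, let $x$ range over the interior of a common face $\sigma$ of dimension $e$. Consider lines in the bundle
$$\big((T\sigma_1\oplus T\sigma_2)/T\sigma\big)\oplus\mathbb R,$$
with $T\sigma$ embedded antidiagonally. Keep those lines whose image $(v,\theta)=(v_1+v_2,\theta)$ is nonzero. Together with $(\beta,x,t)$, they form strata of dimension at most
$$f+e+1+(e_1+e_2-e)\le n-2.$$
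If $t=0$ and $\theta=0$, the derivative of $\Gamma$ along the line is $v\ne0$. Otherwise the derivative of $p$ is
$$\dot p=(1-2t)\,\theta\,(1,t,x)+t(1-t)\,(0,\theta,v),$$
which is not a multiple of $p$. We can therefore vary $M\dot p$ freely while keeping $Mp$ fixed. So the derivative of $\Gamma$ along the line, a section of a bundle of rank $n$, is transverse to zero as a family. This proves the claims. Fix such an $M$.

*Step 2: The final approach.* By claim 2 and compactness, there is $t_0<1$ such that $\varrho\circ\Psi$ has negative time derivative on $K\times[t_0,1)$. By claim 1 we can choose $0<\rho<\eta/6$ with $\varrho\circ\Psi>3\rho$ on $K\times[0,t_0]$. Take $3\rho$ below the injectivity radius on $g(B_1)$. Finally choose $t_1<1$ with $\varrho\circ\Psi<\rho$ on $K\times[t_1,1]$.

*Step 3: The velocity is Lipschitz.* We show that $\Psi$ has a Lipschitz inverse on $S=\Psi(K\times[0,t_1])$. If not, there are pairs of distinct points $(\beta_l,x_l,s_l)$ and $(\beta_l',x_l',s_l')$ for which the ratio of image distance to distance tends to zero.

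Pass to a subsequence along which they lie over fixed cells $\tau_1\times\sigma_1$ and $\tau_2\times\sigma_2$ and converge. By claim 3 they have a common limit $(\beta,x,t)$. In a chart, we may assume that their normalized differences converge to a unit vector $(w,v,\theta)\in\ker D\Psi$. Since $\Psi$ preserves $\beta$, we have $w=0$.

Let $x_l''\in\sigma_1\cap\sigma_2$ be obtained from $x_l$ by moving all its barycentric weight outside $\sigma_2$ to one fixed common vertex. The point $x_l'$ has no weight outside $\sigma_2$, so by (F1) the weight moved is $O(d(x_l,x_l'))$. Both $x_l-x_l''$ and $x_l'-x_l''$ are therefore $O(d(x_l,x_l'))$. They are secants of $\sigma_1$ and $\sigma_2$ respectively, so $v\in T_x\sigma_1+T_x\sigma_2$. This contradicts claim 4 with $\tau=\tau_1\cap\tau_2$.

Hence $Y_0=\partial_t\Gamma\circ\Psi^{-1}$ is Lipschitz on $S$. Extend its coordinates in $\mathbb R^D$ to Lipschitz functions, project to $TQ$, and cut off. This makes $Y_0$ a compactly supported Lipschitz vertical field.

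*Step 4: Inserting the sink.* Let $Z$ be a smooth, compactly supported vertical field equal to $-y$ on $\{\varrho\le3\rho\}$ over $B_1$. Put $S'=S\cap\{\varrho\ge\rho\}$. By Step 2, the derivative of $\varrho$ along $Y_0$ is negative on $S'\cap\{\varrho\le3\rho\}$.

Choose a smooth function $\mu$ with values in $[0,1]$ and equal to $1$ on $S'$. Take its support inside $\{\varrho>\rho/2\}$, and so close to $S'$ that this derivative is still negative on $\operatorname{supp}\mu\cap\{\varrho\le3\rho\}$. Set $Y_1=\mu Y_0+(1-\mu)Z$. Over $B_1$, the derivative of $\varrho$ along $Y_1$ is negative on $\{0<\varrho\le3\rho\}$.

By uniqueness, the $Y_1$-trajectory from $z\in K$ equals $\Gamma(z,\cdot)$ until it reaches $\varrho=\rho$, which happens before time $t_1$. Afterwards both curves stay in $\{\varrho\le\rho\}$, where we extend $\Gamma$ by $g(\beta)$ for $t>1$.

Using (F2), approximate $Y_1$ by a smooth field $Y$ equal to $Z$ on $\{\varrho\le\rho/4\}$. We can keep the derivative of $\varrho$ negative on $\{0<\varrho\le3\rho\}$ over $B_1$, and move trajectories by less than $\rho$ up to time $1$. Then $Y$ solves every $z\in K$, and its trajectory stays within $3\rho<\eta/2$ of $\Gamma(z,\cdot)$. ∎

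**Proof of Proposition 3.** Scalar multiples of points near the goal are taken in normal coordinates. Write $W=\Phi(\{|x|\le1\})$. Put $\tilde x(\beta)=\Phi_\beta^{-1}(v)$, $\nu=|\tilde x|$ and $A^+=A\cap\{\nu\ge2\}$.

For small $\kappa>0$, the map $s_0=\Phi_\beta((1-\kappa)\tilde x)$ sends $A\cap\{\nu\le3\}$ into $N$. Choose a smooth $R:B_0\to[1,4)$ with
$$R>(1-\kappa)\nu\ \text{ on }A\cap\{\nu\le3\},\qquad R<\nu\ \text{ on }A^+.$$
These conditions are convex and can be met locally by constants, so a partition of unity gives $R$. The ball $W_0=\Phi(\{|x|\le R\})$ contains $W$, contains the graph of $s_0$ in its interior, and misses $A^+\times\{v\}$.

We now build balls $W_0\subset W_1\subset\dots\subset W_k$, all missing $A^+\times\{v\}$, with the graph of $s_i$ in the interior of $W_i$. The function $\nu$ and the set $A^+$ stay fixed.

Reuse the letters $\Phi$ and $\tilde x$, now with $W_{i-1}=\Phi(\{|x|\le1\})$ and $\tilde x=\Phi_\beta^{-1}(v)$. Then $|\tilde x|>1$ on $A^+$. Put $A'=A_i\cap A^+$. Choose $a\in(0,1)$ and a compact neighborhood $A''$ of $A'$ on which $(\beta,v)\in U_i$ and $|\tilde x|\ge1+a$.

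The paths $\Phi_\beta^{-1}\gamma_i((\beta,v),\cdot)$ avoid the goal before time $1$. Stop them at a common time $t^*<1$ at which they lie in $\{|x|<1\}$ for all $\beta\in A''$. Then apply a radial homeomorphism from $\{|x|>0\}$ onto $\{|x|>1\}$ that is the identity on $\{|x|\ge1+a\}$. We obtain a continuous family of free paths in $\{|x|>1\}$ that start at $\tilde x$ and end in $\{1<|x|<2\}$. Approximate it near $A'$ by a smooth family with the same properties.

At each time this family gives one point per task. Its velocity over $A'$ therefore extends to a time-dependent vertical field, compactly supported in $\mathcal F\cap\{|x|>1\}$. The time-one map $\Theta$ is a change of coordinates that fixes $\{|x|\le1\}$ pointwise. The point $\hat x=\Theta_\beta(\tilde x)$ satisfies $|\hat x|>1$ on $A^+$ and $|\hat x|<2$ on $A'$.

Put $\Phi'=\Phi\Theta^{-1}$, so that $\Phi'_\beta(\hat x)=v$. For small $\kappa$, the map $s_i=\Phi'_\beta((1-\kappa)\hat x)$ sends $A'$ into $N$. As before, choose a smooth $R:B_0\to[1,4)$ with $R>(1-\kappa)|\hat x|$ on $A'$ and $R<|\hat x|$ on $A^+$. Then $W_i=\Phi'(\{|x|\le R\})$ has the required properties. Take $W'=W_k$. ∎

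### C Proofs of Results in Section 5

**Proof of Theorem 1.**

*Step 1: Scales.* Put $r=m(n,b,k)-1$. Fix compact neighborhoods $L_i^+\subset U_i$ of $L_i$ and $B_1$ of $B_C$. Let $E\subset\mathcal F$ be the compact set swept out by the paths $\gamma_i$ that start in the sets $L_i^+$. It contains $G$ over $B_C$. Decrease $\varepsilon$ until the closed $\varepsilon$-neighborhood of $E$ lies in $\mathcal F$ and $\varepsilon$ is below the injectivity radius on $g(B_1)$. Put $c=\varepsilon/10$.

One law, obtained by cutting off $-y$, serves the queries with $\varrho<c$ through the second alternative of Definition 3. It remains to serve $C'=C\cap\{\varrho\ge c\}$ with $r$ laws. Choose $\delta<\min(\delta_0,c/10)$ so that:

- the $2\delta$-neighborhood of $L_i$ lies in $L_i^+$, and the $3\delta$-neighborhood of $B_C$ lies in the interior of $B_1$;
- tasks in $B_1$ at distance at most $2\delta$ have goals within $c/10$;
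- queries in $L_i^+$ at distance at most $2\delta$ have $\gamma_i$-paths uniformly within $c$.

Proposition 1 gives $C_j$ and $K_j$. On $K_j$ we have $\varrho\ge8c/10$, so $K_j$ misses $G$. On each component of $K_j$, use a rule $\gamma_i$ for which $L_i$ contains that component. Proposition 2 with $\eta=c$ gives a field $Y_j$.

*Step 2: Compressing the queries.* Let $z\in C_j$, and let $\gamma_i$ be the rule used on $c_j(z)$. Let $O_z$ be the set of queries over the interior of $B_1$ that $Y_j$ solves along a trajectory at uniform distance less than $2c$ from $\gamma_i(z,\cdot)$. This set is open by Lemma 1, and it contains $c_j(z)$.

By Lemma 3, the product of the flows of $\xi_j$ on $B$ and on $Q$ carries a compact neighborhood $N_z$ of $z$ into $O_z$ at all large times. We take $N_z$ inside the $\delta$-ball about $z$. Cover $C_j$ by finitely many of the $N_z$ and choose a common time. Cut off both fields far away and apply (F2).

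This gives diffeomorphisms $\chi$ of $B$ and $\psi$ of $Q$ that move every point by less than $2\delta$. For every $z\in C_j$, the field $Y_j$ solves $(\chi(\beta),\psi(x))$ along a trajectory within $3c$ of $\gamma_i(z,\cdot)$, for some $i$ with $z\in L_i^+$.

*Step 3: Restoring the goal.* For $\beta$ near $B_C$, the point $g'(\beta)=\psi^{-1}(g(\chi(\beta)))$ is within $c/2$ of $g(\beta)$. In normal coordinates at $g(\beta)$, take the constant field $\exp_{g(\beta)}^{-1}g'(\beta)$. Multiply it by a cutoff equal to $1$ on $\{\varrho\le c/2\}$ and supported in $\{\varrho<c\}$. Let $\theta_\beta$ be the time-one map, and put $H_\beta=\psi\circ\theta_\beta$.

The diffeomorphism $H_\beta$ moves every point by less than $3c$, agrees with $\psi$ at starts in $C'$, and sends $g(\beta)$ to $g(\chi(\beta))$. Define
$$X_j(\beta,x)=[D_xH_\beta]^{-1}\,Y_j\big(\chi(\beta),H_\beta(x)\big).$$
Its trajectory from $z\in C_j$ is the image under $H_\beta^{-1}$ of the trajectory in Step 2. It therefore converges to $g(\beta)$ and stays within $6c<\varepsilon$ of $\gamma_i(z,\cdot)$.

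Finally, multiply $X_j$ by a cutoff with compact support in the part of $\mathcal F$ where it is defined. Choose the cutoff equal to $1$ near the part of the closed $\varepsilon$-neighborhood of $E$ that lies over $B_C$. This changes neither these trajectories nor the field near their goals. There the chart $\exp^{-1}_{g(\chi(\beta))}\circ H_\beta$ turns $X_j$ into $-y$. By Lemma 1, $X_j$ is a law in model form. ∎

**Proof of Theorem 2.** Let the goal be $(10,0,\dots,0)$ and put $s=\lfloor(n+b-k+1)/(n-2)\rfloor$. We must show that $k-1+s$ laws do not suffice. Among the $n+b$ coordinates of $z$, select $w=(w_1,\dots,w_{k-1})$ and $s$ further disjoint blocks $y_1,\dots,y_s\in\mathbb R^{n-2}$.

*The planner.* Cover $\mathbb R^{k-1}$ by $k$ open sets $\Omega_i$, each a disjoint union of open pieces of diameter less than $1/2$. For example, take the open vertex stars of the barycentric subdivision of a fine triangulation, grouped by the dimension of the original simplex. Choose locally constant signs $\epsilon_{il}:\Omega_i\to\{\pm1\}$ with
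$$\epsilon_{il}(w)\,w_l>-\tfrac12\qquad(1\le l\le k-1).\tag{3}$$
Let $U_i=\{z\in(-2,2)^{b+n}:w\in\Omega_i\}$.

In $(0,1)$, choose times $t_1,\dots,t_{k-1}$ and $2s$ closed intervals, all pairwise disjoint. Parametrize the intervals by affine maps $\alpha_l,\alpha_l'$ on $[-1,1]$. Writing $\mathbb R^n=\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, prescribe
$$\gamma_i(z,t_l)=(\epsilon_{il}(w),0,0),\quad \gamma_i(z,\alpha_l(u))=(u,0,0),\quad \gamma_i(z,\alpha_l'(v))=(0,-v,-y_l).$$
Interpolate linearly at the remaining times, starting at $x$ and ending at the goal. These are first-arrival rules.

*The obstruction.* Suppose that $k-1+s$ laws $\frac14$-shadow this planner. Call their flows $\phi^1,\dots,\phi^{k-1}$ and $\bar\phi^1,\dots,\bar\phi^s$. Set the unselected coordinates of $z$ to zero, and let $\Pi$ clip each coordinate to $[-1,1]$. Define a continuous self-map of the cube $[-1,1]^{k-1}\times([-1,1]^n)^s$ by
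$$w_l\mapsto-\Pi\big(\text{first coordinate of }\phi^l_{t_l}(z)\big),$$
$$(u_l,v_l,y_l)\mapsto\Pi\Big((u_l,v_l,y_l)-\bar\phi^l_{\alpha_l(u_l)}(z)+\bar\phi^l_{\alpha_l'(v_l)}(z)\Big).$$
By Brouwer's theorem it has a fixed point. The corresponding query $z\in C$ is far from the goal, so some law solves it while following some $\gamma_i$ to within $1/4$.

If that law has flow $\phi^l$, the fixed point equation gives $\epsilon_{il}(w)w_l\le-3/4$. This contradicts (3).

If it has flow $\bar\phi^l$, the argument of $\Pi$ in the second formula has norm less than $1/2$, so no clipping occurs. The fixed point equation then gives $\bar\phi^l_{\alpha_l(u_l)}(z)=\bar\phi^l_{\alpha_l'(v_l)}(z)$. The two times differ, so the trajectory is periodic or constant. Such a trajectory cannot converge to a goal different from its start. ∎

**Proof of Theorem 3.** The lower bound is part of Lemma 1. For the upper bound, take a planner with $k$ first-arrival rules and put $r=k+2n+1$.

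It suffices to cover $C$ by $r$ balls. Given a ball $\Phi(\{|x|\le1\})$, push forward by $\Phi$ a compactly supported field that equals $-y$ near $\{|x|\le1\}$ over $B_C$. The result is a law in model form that solves every query of $C$ in the ball.

Put $C'=C\cap\{|x|\ge1/2\}$. Choose $\delta<\min(\delta_0,\rho_0/8)$ so that the closed $\delta$-neighborhood of $C'$ lies over $B_0$ and in $\mathcal F\setminus G$. Triangulate $Q$ with simplices of diameter less than $\delta$.

*Step 1: One ball for all modes.* Finitely many vertices $v$ lie within $\delta$ of a start in $C'$. For each of them put
$$A_i(v)=\{\beta\in B_C:(\beta,v)\in L_i,\ \varrho(\beta,v)\ge\rho_0/4\}.$$
Choose pairwise disjoint convex coordinate neighborhoods $N_v$ of these vertices, of diameter less than $\delta$, with $A_i(v)\times\overline{N_v}\subset\mathcal F\setminus G$ for all $i$.

Starting from $\{|x|\le1\}$, apply Proposition 3 to each vertex in turn. This gives functions $\nu_v$ and maps $s_{v,0},\dots,s_{v,k}$ into $N_v$. The balls only grow, so the interior of the final ball $W$ contains the graphs of all these maps.

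*Step 2: Distributing the queries.* Fix distinct thresholds $\lambda_1,\dots,\lambda_r\in(2,3)$. Mode $j$ *accepts* $z\in C'$ if:

1. $\sigma_j(x)$ is a vertex $v$;
2. $(\beta,v)\in V_j$;
3. $\nu_v(\beta)\ne\lambda_j$.

The value $\nu_v(\beta)$ is defined, by (L) and the choice of $\delta$.

By (1), at most $n$ modes fail the first test. By (L), at most $k-1$ fail the second. The smallest simplex containing $x$ has at most $n+1$ vertices, and each matches at most one threshold, so at most $n+1$ modes fail the third. At most $k+2n$ modes thus reject $z$, and some mode accepts it. Acceptance is an open condition, so $C'$ is a union of compact sets $C_j$, each accepted by its mode $j$.

*Step 3: Adjusting the ball to mode $j$.* On $C_j$ the vertex $\sigma_j(x)$ is locally constant. Hence the set $A_{jv}$ of tasks of those queries in $C_j$ with $\sigma_j(x)=v$ is compact. On it, define
$$s(\beta)=\begin{cases}s_{v,0}(\beta)&\text{if }\nu_v(\beta)<\lambda_j,\\ s_{v,i}(\beta)&\text{if }\nu_v(\beta)>\lambda_j\text{ and }(\beta,v)\in V_{ji}.\end{cases}$$
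These cases partition $A_{jv}$ into disjoint compact sets, so $s$ extends smoothly to a neighborhood.

In the coordinates of $N_v$, take the vertical field $s(\beta)-v$. Cut it off in $x$ and $\beta$ away from the segments from $v$ to $s(\beta)$, $\beta\in A_{jv}$. Since the $N_v$ are disjoint, the time-one maps combine into a change of coordinates $\Lambda$. It moves points by less than $\delta$ and sends each $A_{jv}\times\{v\}$ into the interior of $W$.

By Lemma 3 and compactness, the flow of $\xi_j$, acting on $x$ alone, eventually carries $C_j$ into the open set $\Lambda^{-1}(\operatorname{int}W)$. Multiply $\xi_j$ by a cutoff that equals $1$ on the closed $\delta$-neighborhood of $C'$ and has compact support in $\mathcal F\setminus G$ over $B_0$. Then (F2) gives a change of coordinates $\psi$ that moves points by less than $2\delta$ and satisfies $\Lambda\psi(C_j)\subset W$.

The ball $(\Lambda\psi)^{-1}(W)$ contains $C_j$. It also contains $\{|x|\le1/2\}$, because $W\supset\{|x|\le1\}$ and $3\delta<\rho_0/2$. These $r$ balls cover $C$. ∎
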